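\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{The Exact Regret of a Prediction Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Vaughan proved that a prediction market with worst-case loss $B$ and $\phi$-stable prices yields an expert learning algorithm with regret at most $\sqrt{2B\phi T}$. We replace this bound by the exact asymptotic regret of every convex market with bounded loss. To each market we attach a concave curve that records how sensitive its prices can be at each level of the market maker's expected loss. If $A$ is the area under this curve, then $A\le B\phi$, an explicit liquidity schedule has regret $(1+o(1))\sqrt{AT/2}$, and no schedule does better. When the horizon is unknown, the optimum is determined by a largest rectangle under the same curve. We then let the liquidity depend arbitrarily on past trades. For strictly convex penalty functions, the optimal regret is given by the same formulas, minimized over the markets whose prices the given market can imitate. Stability is never assumed, so we also obtain necessary and sufficient conditions for $O(\sqrt T)$ regret. In learning terms, these results determine the worst-case regret of Follow the Regularized Leader with any continuous, strictly convex regularizer on a polytope, under the best deterministic learning rates.
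\end{abstract}

\section{Introduction}

Suppose that you are about to open a market on the outcome of an election. You have chosen a formula that converts the shares sold into prices, and one setting remains: the \emph{liquidity}, which controls how far a purchase moves those prices. If it is low, the prices overreact to every trade. If it is high, they lag behind what the traders know. You may change it while the market runs. How should you do so, and how well can your prices be made to predict?

\citet{CV10} gave a way to make this question precise. They read the prices of a market as the weights of an algorithm for learning from expert advice, with liquidity as the inverse of the learning rate. Their main theorem bounds the regret over $T$ rounds by $\sqrt{2B\phi T}$, where $B$ is the worst-case loss of the market maker and $\phi$ bounds the derivatives of the prices. They also identified convex markets with Follow the Regularized Leader (FTRL), a correspondence extended to general securities by \citet{ACV13}. The best general guarantees that we know of today come from the standard analysis of FTRL~\cite{ALST14,M17}. They are $\sqrt{B\Lambda T/2}$ for a known horizon and $\sqrt{B\Lambda T}$ for an unknown one, where $\Lambda\le\phi$ is the Lipschitz constant of the prices.

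Much less is known about the true regret of a given market. The closest work is that of \citet{GPS17}, who study exponential weights, the algorithm corresponding to the Logarithmic Market Scoring Rule. For an even number of experts they show that the known-horizon bound is tight for constant or decreasing learning rates. For arbitrary schedules they leave a gap of a factor of about $3/2$. \citet{SST11} and \citet{GSJ24} show that \emph{some} regularizer is near optimal, but do not determine the regret of a given one. Markets whose liquidity responds to trading have been designed~\cite{OPRS13,NNFW26}, and so have data-dependent learning rates~\cite{REGK14,ITH24}. To our knowledge, the best regret that such methods can extract from a general market has not been identified.

In this work we identify it. The table gives the optimal regret of a convex market, up to a factor $1+o(1)$ as $T\to\infty$. Each entry is both an upper and a lower bound.
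\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Liquidity & Known horizon & Unknown horizon\\
\hline
Constant & $\sqrt{B\Lambda T/2}$ & \\
Any schedule fixed in advance & $\sqrt{AT/2}$ & $\sqrt{QT}$\\
Any function of past trades & $\sqrt{A^*T/2}$ & $\sqrt{Q^*T}$\\
\hline
\end{tabular}
\end{center}

In Section~\ref{sec:schedules} we prove the first two rows. The product $B\Lambda$ in the standard bounds is the area of the box around a concave curve that we call the \emph{profile} of the market. The quantity $A$ is the area under that curve, and $Q$ is an inscribed area defined by it. The optimal schedule cuts the region under the curve into $T$ strips of equal area and makes the liquidity in round $t$ essentially proportional to the height of strip $t$. It strictly improves on the standard bound unless the profile is flat.

In Section~\ref{sec:adaptive} we prove the last row, for markets with strictly convex penalty functions. We show that any rule for adapting the liquidity is matched by a schedule for a second market whose prices the first can imitate. The quantities $A^*$ and $Q^*$ are the least values of $A$ and $Q$ among these markets. Section~\ref{sec:example} shows that the rows really differ. For the spherical scoring rule on a large number $N$ of outcomes, the known-horizon column reads $\sqrt{2NT}$, $\sqrt{NT}$ and $\frac12\sqrt{NT}$. For other markets the first two entries are infinite and the third is finite.

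We begin in Sections~\ref{sec:markets} and~\ref{sec:experts} with the necessary background.

\section{Prediction Markets}
\label{sec:markets}

\subsection{Cost Function Based Markets}

Consider $d$ securities written on an event with finitely many outcomes. Let $\Pi\subset\real^d$ be the convex hull of the possible payoff vectors, a polytope that we assume has more than one point. If traders hold the bundle $q\in\real^d$, the most they can be owed is $\sigma(q)=\max_{\pi\in\Pi}\pi\cdot q$. Bundles are measured in a norm $\norm{\cdot}$ and prices in the dual norm $\norm{\cdot}_*$. In the setting of \citet{CV10}, $\Pi$ is the simplex $\Delta_N$ and the norm is $\norm{\cdot}_\infty$.

By a \emph{convex market} we mean a convex, differentiable cost function $C:\real^d\to\real$ with $C(0)=0$, whose prices $p=\nabla C$ lie in $\Pi$, and whose \emph{worst-case loss}
\[
B=\sup_q\,\bigl(\sigma(q)-C(q)\bigr)
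\]
is finite. Its \emph{penalty function} $\alpha$ is the convex conjugate of $C$.

We use some standard facts of convex analysis~\cite{R70}. The prices are continuous. Since $\sigma-B\le C\le\sigma$, the domain of $\alpha$ is exactly $\Pi$, and every point of the relative interior of $\Pi$ occurs as a price vector. The penalty is continuous on $\Pi$ because $\Pi$ is a polytope~\cite[Theorem~10.2]{R70}. Its minimum is $0$, attained only at $p(0)$, and its maximum is $B>0$.

The loss that the market maker expects at the current prices is
\[
m(q)=q\cdot p(q)-C(q)=\alpha(p(q)).
\]
It lies in $[0,B]$ and takes every value in $[0,B)$.

\subsection{Liquidity}

Running the market with liquidity $b>0$ means using the cost function
\begin{equation}
C_b(q)=b\,C(q/b)=\max_{\pi\in\Pi}\bigl(\pi\cdot q-b\,\alpha(\pi)\bigr).
\label{eqn:dual}
\end{equation}
The maximum is attained only at the price vector $p(q/b)$, and the worst-case loss is $bB$. Substituting $\pi=p(x)$ in the formula for $C_{b'}(bx)$ bounds the effect of a change in liquidity:
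\begin{equation}
C_{b'}(bx)-C_b(bx)\ \ge\ (b-b')\,m(x).
\label{eqn:carry}
\end{equation}

\section{Learning from Expert Advice}
\label{sec:experts}

In round $t$ a learner chooses $w_t\in\Pi$, and an adversary then chooses a \emph{trade} $r_t$ with $\norm{r_t}\le1/2$. Let $q_t=r_1+\dots+r_t$. The \emph{regret} after $T$ rounds is
\[
\sigma(q_T)-\sum_{t=1}^Tw_t\cdot r_t .
\]
For $N$ experts with losses $\ell_t\in[0,1]^N$, take $\Pi=\Delta_N$ and $r_t=\frac12\mathbf 1-\ell_t$. The expression above is then the loss of the learner minus that of the best expert.

A market becomes a learner by playing
\begin{equation}
w_t=p(q_{t-1}/b_t).
\label{eqn:weights}
\end{equation}
By Equation~\ref{eqn:dual}, this is FTRL with regularizer $\alpha$ and learning rate $1/b_t$. A \emph{schedule} is a sequence of positive numbers $b_t$ fixed in advance. An \emph{adaptive rule} chooses each $b_t>0$ as an arbitrary function of $r_1,\dots,r_{t-1}$. In either case, $R_T(b)$ denotes the supremum of the regret over all sequences of $T$ trades.

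On the simplex, prices do not change when a multiple of $\mathbf 1$ is added to $q$, so the reduction of \citet{CV10} is Equation~\ref{eqn:weights} with constant $b_t$. Their Theorem~2 applies to differentiable, possibly non-convex, cost functions with prices in $\Delta_N$. It assumes that the prices are \emph{$\phi$-stable}, meaning continuous and piecewise differentiable with $\sum_{i,j}|\partial p_i/\partial q_j|\le\phi$, and concludes that a suitable constant gives $R_T\le\sqrt{2B\phi T}$. We return to non-convex cost functions in Section~\ref{sec:phi}.

\section{The Regret of a Market with Scheduled Liquidity}
\label{sec:schedules}

An adversary can profit from a schedule in two ways. It can trade back and forth where prices are sensitive, and it can hold a position while the liquidity changes. By Equation~\ref{eqn:carry}, the second kind of profit is governed by $m$. Since the adversary can occupy only one position at a time, what matters is which combinations of sensitivity and expected loss the market offers.

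\subsection{A Bound on Regret}

\begin{definition}
The \emph{sensitivity} of a convex market at $q$ is
\[
\kappa(q)=\limsup_{x,y\to q,\ x\ne y}\frac{(x-y)\cdot(p(x)-p(y))}{\norm{x-y}^2}\in[0,\infty],
\]
and $\Lambda=\sup_q\kappa(q)$. The \emph{profile} of the market is the function on $[0,B]$ given by
\[
\psi(a)=\inf\bigl\{\lambda+\theta a:\ \lambda,\theta\in\real,\ \ \kappa(q)\le\lambda+\theta\,m(q)\text{ for all }q\bigr\}.
\]
We set
\[
A=\int_0^B\psi(a)\,da
\qquad\text{and}\qquad
Q=\sup_{0\le a<B}\,(B-a)\,\psi(a).
\]
\end{definition}

Thus $\psi$ is the lowest concave curve above the points $(m(q),\kappa(q))$, and $Q$ is the area of the largest rectangle with one corner at $(B,0)$ and the opposite corner on this curve. Where $C$ is twice continuously differentiable, $\kappa(q)=\max_{\norm e\le1}e^\top\nabla^2C(q)\,e$. If $\Lambda=\infty$, then $\psi$, $A$ and $Q$ are infinite. The following lemma covers the other case.

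\begin{lemma}
\label{lem:basic}
Suppose that $\Lambda<\infty$. For all $x$ and $r$ there is a point $\xi$ on the segment from $x$ to $x+r$ with
\[
C(x+r)-C(x)-p(x)\cdot r\le\tfrac12\kappa(\xi)\norm r^2 .
\]
The prices are $\Lambda$-Lipschitz and $\alpha$ is strictly convex. The profile is concave, continuous and nonnegative, its maximum is $\Lambda>0$, and $\psi\circ m$ is uniformly continuous.
\end{lemma}

Appendix~\ref{app:basic} contains the proof. It follows that $B\Lambda/2\le A\le B\Lambda$, with $A=B\Lambda$ only if $\psi$ is constant. Let $\omega$ be the modulus of continuity of $\psi\circ m$.

We can now describe the schedules. For $s\in[0,1]$, define $a(s)$ and $\beta^*(s)$ by
\begin{equation}
\int_0^{a(s)}\psi=sA,\qquad \beta^*(s)=\frac{\psi(a(s))}{\sqrt{8A}}.
\label{eqn:shape}
\end{equation}
To keep the liquidity away from zero we add the margin
\[
\zeta=T^{1/4}+\sqrt T\max_{|s-s'|\le1/T}|\beta^*(s)-\beta^*(s')|,
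\]
which tends to infinity and is $o(\sqrt T)$. For an unknown horizon, let $\bar a$ maximize $(B-a)\psi(a)$ and put $\gamma=\frac12\sqrt{\psi(\bar a)/(B-\bar a)}$. Part (i) of the next theorem is the standard bound, included for comparison.

\begin{theorem}
\label{thm:upper}
Let $C$ be any convex market with $\Lambda<\infty$.
\begin{enumerate}
\item[(i)] The constant schedule $b_t=\sqrt{\Lambda T/(8B)}$ has $R_T\le\sqrt{B\Lambda T/2}$.
\item[(ii)] The schedule $b_t=\sqrt T\beta^*(t/T)+\zeta$ has
\[
R_T\le\sqrt{\frac{AT}2}+B\zeta+B\,\omega\Bigl(\frac1{2\zeta}\Bigr)\sqrt{\frac T{8A}}=(1+o(1))\sqrt{\frac{AT}2}.
\]
\item[(iii)] The schedule $b_t=\gamma\sqrt t$, which does not depend on $T$, has $R_T\le(1+o(1))\sqrt{QT}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the usual decomposition for a changing potential~\cite{ALST14,M17}. Let $x_t=q_{t-1}/b_t$ and $m_t=m(x_t)$. By Lemma~\ref{lem:basic} and Equation~\ref{eqn:carry},
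\begin{align*}
C_{b_t}(q_t)-C_{b_t}(q_{t-1})-w_t\cdot r_t&\le\kappa(\xi_t)/(8b_t),\\
C_{b_t}(q_{t-1})-C_{b_{t-1}}(q_{t-1})&\le-m_t(b_t-b_{t-1}),
\end{align*}
where $\norm{\xi_t-x_t}\le1/(2b_t)$. The value of $b_0$ is immaterial because $q_0=0$ and $m_1=0$. Summing and using $\sigma\le C_{b_T}+Bb_T$, we find that the regret is at most
\begin{equation}
Bb_T+\sum_{t=1}^T\Bigl(\frac{\kappa(\xi_t)}{8b_t}-m_t(b_t-b_{t-1})\Bigr).
\label{eqn:decomp}
\end{equation}
Part (i) follows from $\kappa\le\Lambda$. For the other parts we use $\kappa(\xi_t)\le\psi(m_t)+\omega(1/(2b_t))$.

For (ii), both $a(\cdot)$ and $\beta^*$ are continuous and piecewise monotone on $[0,1]$ and locally Lipschitz on $(0,1)$, so they are absolutely continuous. Equation~\ref{eqn:shape} gives $a'=A/\psi(a)$ and $8\beta^*(\beta^*)'=\psi'(a)$ almost everywhere. Since $\psi$ lies below its tangent at $a(s)$, for almost every $s$ we have
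\[
\frac{\psi(m_t)}{8\beta^*}-m_t(\beta^*)'\ \le\ \frac{\psi(a)}{8\beta^*}-a\,(\beta^*)'\ =\ \sqrt{A/8}-a\,(\beta^*)' .
\]
By the choice of $\zeta$, we have $b_t\ge\sqrt T\beta^*(s)$ for $s\in[(t-1)/T,t/T]$. Hence
\[
\frac1{8b_t}\le\sqrt T\int_{(t-1)/T}^{t/T}\frac{ds}{8\beta^*},
\qquad
b_t-b_{t-1}=\sqrt T\int_{(t-1)/T}^{t/T}(\beta^*)'\,ds .
\]
Integrate the tangent inequality over this interval, sum over $t$, and integrate by parts. As $a'\beta^*=\sqrt{A/8}$, the result is
\[
\sum_{t=1}^T\Bigl(\frac{\psi(m_t)}{8b_t}-m_t(b_t-b_{t-1})\Bigr)\le\sqrt T\Bigl(2\sqrt{A/8}-B\beta^*(1)\Bigr).
\]
Adding $Bb_T$ gives $\sqrt{AT/2}+B\zeta$. The term involving $\omega$ follows from $b_t\ge\zeta$ and $\int_0^1ds/(8\beta^*)=\int_0^1a'\,ds/\sqrt{8A}=B/\sqrt{8A}$.

For (iii), we first claim that every $a\in[0,B]$ satisfies
\[
\frac{\psi(a)}{\psi(\bar a)}+\frac{B-a}{B-\bar a}\le2 .
\]
By concavity, the product of the two coordinates is at most $Q$ along the segment from $(B-\bar a,\psi(\bar a))$ to $(B-a,\psi(a))$. It equals $Q$ at the start, so its derivative there is nonpositive, which is the claim. Multiplying by $\sqrt Q/2$ gives $\psi(a)/(4\gamma)+\gamma(B-a)\le\sqrt Q$. Now write $Bb_T=\sum_tB(b_t-b_{t-1})$ with $b_0=0$, and use $1/(2\sqrt t)\le\sqrt t-\sqrt{t-1}$. The expression in Equation~\ref{eqn:decomp} is at most
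\[
\sum_{t=1}^T\bigl(\sqrt t-\sqrt{t-1}\bigr)\Bigl(\sqrt Q+\frac{\omega(1/(2b_t))}{4\gamma}\Bigr)=\sqrt{QT}+o(\sqrt T).\qedhere
\]
\end{proof}

\subsection{A Matching Lower Bound}

For $0<s<s'<1$, consider the sequences of trades that vanish except in rounds with $s<t/T<s'$. Let $Y_T(s,s')$ be the supremum of their regret. Let $X_T(s,s')$ be the supremum over \emph{round trips}, the sequences that sum to zero. The regret of a round trip is the trader's profit $-\sum_tw_t\cdot r_t$. Under a schedule, a completed round trip has no effect on later prices. Regrets therefore add when we concatenate round trips in disjoint intervals and follow them by one arbitrary sequence.

The difficulty is that a schedule may oscillate wildly. The next lemma deals with this. Oscillation exposes the market to arbitrage, so schedules with low regret have a limiting shape $\beta$, and the adversary can then collect the profit associated with any point of the profile.

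\begin{lemma}
\label{lem:trips}
Let $C$ be any convex market, and let $b^T$ be schedules with $R_T(b^T)=O(\sqrt T)$ along an infinite sequence of horizons. Then $\Lambda<\infty$. Moreover, there are a subsequence, a set $\Omega\subset(0,1)$ of full measure, and a continuous function $\beta:\Omega\to(0,\infty)$ such that for all $s<s'$ in $\Omega$ and all $a\in[0,B]$,
\begin{align*}
\liminf_T\frac{X_T(s,s')}{\sqrt T}&\ge a\bigl(\beta(s)-\beta(s')\bigr)+\frac{\psi(a)}8\int_s^{s'}\frac{dv}{\beta(v)},\\
\liminf_T\frac{Y_T(s,s')}{\sqrt T}&\ge B\beta(s).
\end{align*}
If each $b^T$ is constant, then so is $\beta$.
\end{lemma}

The proof, in Appendix~\ref{app:trips}, builds on the looping and straight-line adversaries of \citet{GPS17}. Our loops take place at random positions that move with the liquidity.

\begin{theorem}
\label{thm:lower}
Let $C$ be any convex market.
\begin{enumerate}
\item[(i)] Any constant schedules $b^T$ satisfy $\liminf_TR_T(b^T)/\sqrt T\ge\sqrt{B\Lambda/2}$.
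\item[(ii)] Any schedules $b^T$ satisfy $\liminf_TR_T(b^T)/\sqrt T\ge\sqrt{A/2}$.
\item[(iii)] Any single infinite schedule $b$ satisfies $\limsup_TR_T(b)/\sqrt T\ge\sqrt Q$.
\end{enumerate}
In particular, schedules can achieve $O(\sqrt T)$ regret if and only if the prices are Lipschitz.
\end{theorem}

\begin{proof}
In (i) and (ii), let $M$ be the left-hand side. We may assume that it is finite, pass to a subsequence attaining it, and apply Lemma~\ref{lem:trips}.

For (i), take $a$ with $\psi(a)=\Lambda$. A round trip over nearly all of $(0,1)$, followed by a final purchase, shows that $M\ge\Lambda/(8\beta)+B\beta\ge\sqrt{B\Lambda/2}$.

For (ii), take $s_0<\dots<s_n$ in $\Omega$ and let $a_j=a(s_j)$, as defined in Equation~\ref{eqn:shape}. Use a round trip with parameter $a_j$ in each interval $(s_{j-1},s_j)$, and a final purchase after $s_n$. Summation by parts gives
\begin{align*}
M&\ge B\beta(s_n)+\sum_{j=1}^n\Bigl(a_j\bigl(\beta(s_{j-1})-\beta(s_j)\bigr)+\int_{s_{j-1}}^{s_j}\frac{\psi(a_j)}{8\beta(v)}\,dv\Bigr)\\
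&\ge\sum_{j=1}^n\int_{s_{j-1}}^{s_j}\Bigl(a'(v)\beta(s_{j-1})+\frac{\psi(a_j)}{8\beta(v)}\Bigr)dv .
\end{align*}
Let $s_0\to0$, $s_n\to1$, and the mesh tend to zero. By Fatou's lemma and the continuity of $\beta$ on $\Omega$,
\[
M\ge\int_0^1\Bigl(a'\beta+\frac{\psi(a)}{8\beta}\Bigr)dv\ge\int_0^1\sqrt{\frac{a'\psi(a)}2}\,dv=\sqrt{\frac A2}.
\]

For (iii), let $M$ be any finite number exceeding the left-hand side, and apply the lemma with $b^T=b$. For $s_0<s<s'$ in $\Omega$ we have $X_T(s_0,s)+Y_T(s,s')\le R_{\lceil s'T\rceil}(b)$. Take $a=\bar a$ and let $s_0\downarrow0$ and $s'\downarrow s$ to obtain
\[
(B-\bar a)\beta(s)+I(s)\le M\sqrt s,\qquad\text{where } I(s)=\frac{\psi(\bar a)}8\int_0^s\frac{dv}{\beta(v)}.
\]
Let $\lambda=\inf_{s\in\Omega}I(s)/\sqrt s$, so that $0\le\lambda<M$. Then $\beta(v)\le(M-\lambda)\sqrt v/(B-\bar a)$ on $\Omega$. Substituting this in the definition of $I$ gives $I(s)\ge Q\sqrt s/(4(M-\lambda))$. Hence $Q\le4\lambda(M-\lambda)\le M^2$.
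\end{proof}

\subsection{Improving the Bound for Stable Prices}
\label{sec:phi}

Theorem~\ref{thm:upper} applies to every market covered by \citet{CV10} once a non-convex cost function is replaced by its convex envelope, that is, by its largest convex minorant. (See \citet{C26} for the economic meaning of this envelope.)

\begin{corollary}
Let $C$ be a cost function with $\phi$-stable prices in $\Delta_N$ and worst-case loss at most $B$. Its convex envelope, shifted to vanish at the origin, is a convex market with worst-case loss at most $B$ and $\Lambda\le\phi$. This market achieves regret at most $\sqrt{B\phi T/2}$ for every $T$, and regret $(1+o(1))\sqrt{AT/2}$ with $A\le B\phi$.
\end{corollary}

\begin{proof}
Normalize $C(0)=0$ and let $F$ be the envelope, so that $\sigma-B\le F\le C\le\sigma$. Lemma~2 of \citet{CV10} states that $|C(q+r)-C(q)-p(q)\cdot r|\le\phi\norm r_\infty^2/2$. For fixed $r$, it follows that
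\[
q\mapsto\tfrac12\bigl(F(q+r)+F(q-r)-\phi\norm r_\infty^2\bigr)
\]
is a convex minorant of $C$, and so is at most $F$. Hence $\tau\mapsto\phi\tau^2/2-F(q+\tau e)$ is convex for every unit vector $e$. This shows that $F$ is differentiable with sensitivity at most $\phi$. Its gradients lie in $\Delta_N$ because $F\le\sigma$, and the worst-case loss of $F-F(0)$ is at most $B+F(0)\le B$.
\end{proof}

The factor of two in the first bound comes only from centering the losses, which is standard. The new content is the passage from $B\phi$ to $A$, together with its optimality.

\section{Connections Between Adaptive Liquidity and Regularization}
\label{sec:adaptive}

An adaptive rule can watch the adversary of Lemma~\ref{lem:trips} and respond to it, so that lemma no longer applies. In this section we show that the whole advantage of adaptation amounts to a change of regularizer. Throughout, we assume that $\alpha$ is strictly convex on $\Pi$. By Lemma~\ref{lem:basic}, this is weaker than assuming Lipschitz prices.

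\subsection{Subordinate Markets}

The prices that a rule can quote at $q$ form the set $\cP(q)=\{p(q/b):b>0\}$, which is unchanged when $q$ is multiplied by a positive number.

\begin{definition}
A convex market $\hat C$ is \emph{subordinate} to $C$ if $\nabla\hat C(q)$ lies in the closure of $\cP(q)$ for every $q$. We write $A^*$ and $Q^*$ for the infima of $\hat A$ and $\hat Q$ over all markets subordinate to $C$.
\end{definition}

Here and below, a hat marks a quantity belonging to $\hat C$. Subordination turns out to depend only on the level sets of the penalty. For $w\in\Pi$, let
\[
\cK(w)=\{q:\ q\cdot\pi\le q\cdot w\text{ for all }\pi\in\Pi\text{ with }\alpha(\pi)<\alpha(w)\}.
\]
This is a closed convex cone. Since $\alpha$ is continuous, the graph $\{(q,w):q\in\cK(w)\}$ is closed. By Equation~\ref{eqn:dual}, $q\in\cK(w)$ for every $w\in\cP(q)$, and hence for every $w$ in the closure of $\cP(q)$.

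\begin{lemma}
\label{lem:sub}
A convex market $\hat C$ is subordinate to $C$ if and only if $q\in\cK(\hat p(q))$ for all $q$.
\end{lemma}

\begin{proof}
We have just seen that the condition is necessary. Suppose that it holds, fix $q$, and let $w=\hat p(q)$. Let $w^\circ$ be the unique minimizer of $\alpha$ on the face of $\Pi$ where $q\cdot\pi$ is largest. Equation~\ref{eqn:dual} gives $\alpha(p(q/b))\le\alpha(w^\circ)$ and $q\cdot p(q/b)\ge\sigma(q)-bB$, so $p(q/b)\to w^\circ$ as $b\to0$. The closure of $\cP(q)$ is thus a connected set containing both $p(0)$ and $w^\circ$.

We claim that $\alpha(w)\le\alpha(w^\circ)$. If not, let $q'=q+\eta(w^\circ-w)$ and $w'=\hat p(q')$. For small $\eta>0$ we have $\alpha(w^\circ)<\alpha(w')$, so $q'\cdot w^\circ\le q'\cdot w'$. Since $q\cdot w'\le q\cdot w^\circ$, this implies $(w^\circ-w)\cdot(w^\circ-w')\le0$. Letting $\eta\to0$ gives $w=w^\circ$, a contradiction.

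By connectedness, some $\tilde w$ in the closure of $\cP(q)$ has $\alpha(\tilde w)=\alpha(w)$. If this value is $0$, both points equal $p(0)$. Otherwise both maximize $q\cdot\pi$ on $\{\alpha\le\alpha(w)\}$, which is the closure of $\{\alpha<\alpha(w)\}$. If they were distinct, their midpoint would have penalty below $\alpha(w)$. It would then be a local, and so a global, maximizer of $q\cdot\pi$ on $\Pi$, contradicting the choice of $w^\circ$. Hence $w=\tilde w$.
\end{proof}

For instance, $\hat C$ is subordinate to $C$ whenever $\hat\alpha$ is an increasing function of $\alpha$.

\subsection{The Regret of Adaptive Rules}

The next lemma extracts a subordinate market from the value of the game played by adaptive rules. The index $n$ counts the remaining rounds when $\chi=1$, and the elapsed rounds when $\chi=-1$.

\begin{lemma}
\label{lem:limit}
Let $\chi\in\{1,-1\}$ and $M\ge0$. Suppose that functions $V_n:\real^d\to(-\infty,\infty]$, $n\ge0$, satisfy $V_n\ge\sigma-M\sqrt n$ and, for $n\ge1$,
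\begin{equation}
V_n(q)\ge\inf_{w\in\cP(q)}\ \sup_{\norm r\le1/2}\bigl(V_{n-\chi}(q+r)-w\cdot r\bigr).
\label{eqn:dp}
\end{equation}
If $c=\liminf_nV_n(0)/\sqrt n$ is finite, then there are a number $c_0\le c$ and a market $\hat C$ subordinate to $C$ such that
\[
\hat B\le M+c_0\qquad\text{and}\qquad\hat\psi(a)\le4\chi\,(c_0-a)\quad\text{for }a\in[0,\hat B].
\]
\end{lemma}

We prove this in Appendix~\ref{app:limit}. The scaling limit used there follows the differential equation approach to expert advice~\cite{DK20,KKW20}. The use of lower limits and convex envelopes comes from the theory of viscosity solutions~\cite{BS91,ALL97}. The additional step here is to show that the restriction on the learner's prices survives both operations.

\begin{theorem}
\label{thm:adaptive}
Let $C$ be any convex market with a strictly convex penalty function. With $b$ ranging over all adaptive rules,
\[
\lim_{T\to\infty}\ \inf_b\frac{R_T(b)}{\sqrt T}=\sqrt{\frac{A^*}2}
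\qquad\text{and}\qquad
\inf_b\ \limsup_{T\to\infty}\frac{R_T(b)}{\sqrt T}=\sqrt{Q^*}.
\]
The infima defining $A^*$ and $Q^*$ are attained. In particular, adaptive rules can achieve $O(\sqrt T)$ regret if and only if some subordinate market has Lipschitz prices.
\end{theorem}

\begin{proof}
Let $\hat C$ be subordinate with $\hat\Lambda<\infty$, and let $\hat b$ be one of its schedules from Theorem~\ref{thm:upper}. In round $t$, choose $b_t$ so that $\norm{p(q_{t-1}/b_t)-\hat p(q_{t-1}/\hat b_t)}_*\le2^{-t}$. The regret of this rule exceeds that of the schedule by at most $1/2$. This proves both upper bounds.

For the first lower bound, let $V_n(q)$ be the infimum, over adaptive rules started at position $q$, of the worst-case value of
\[
\sigma(q+r_1+\dots+r_n)-\sum_{j=1}^nw_j\cdot r_j .
\]
Zero trades show that $V_n\ge\sigma$. After one trade, a rule for $n$ rounds becomes a rule for $n-1$ rounds, so Equation~\ref{eqn:dp} holds with $\chi=1$. Also $V_T(0)=\inf_bR_T(b)$. If $c=\liminf_TV_T(0)/\sqrt T$ is finite, Lemma~\ref{lem:limit} with $M=0$ provides a subordinate market with $0<\hat B\le c_0\le c$ and
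\[
\hat A\le\int_0^{\hat B}4(c_0-a)\,da\le2c_0^2\le2c^2 .
\]
Together with the upper bound, this proves the first equality and shows that $\hat A=A^*$.

For the second, suppose that some rule has $\limsup_TR_T/\sqrt T<M$. Let $V_n(q)$ be the infimum, over adaptive rules started at $q$, of the supremum over all $k\ge0$ and all trades of
\[
\sigma(q+r_1+\dots+r_k)-\sum_{j=1}^kw_j\cdot r_j-M\sqrt{n+k}.
\]
Taking $k=0$ gives $V_n\ge\sigma-M\sqrt n$, and Equation~\ref{eqn:dp} holds with $\chi=-1$. We have $V_n(0)\le V_0(0)<\infty$, so $c\le0$. Lemma~\ref{lem:limit} provides a subordinate market with $0<\hat B-c_0\le M$ and
\[
\hat Q\le\max_a\,4(\hat B-a)(a-c_0)\le(\hat B-c_0)^2\le M^2 .
\]
This proves the second equality.

It remains to show that a finite $Q^*$ is attained. Let $M\downarrow\sqrt{Q^*}$ in the last construction. The resulting markets have $-M\le c_0\le0$, $\hat B\le M$ and $\hat\kappa\le4(\hat m-c_0)\le4M$. By the Arzel\`a--Ascoli theorem, along a subsequence $c_0$ converges and the cost functions and prices converge locally uniformly. The bound $\hat B\le M+c_0$ passes to the limit, and so does $\hat\kappa\le4(\hat m-c_0)$, in its integrated form along segments. The limit is subordinate by Lemma~\ref{lem:sub} and the closed graph of $\cK$. By the last display it has $\hat Q\le Q^*$.
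\end{proof}

\subsection{A Limit on What Adaptation Can Gain}

Any subordinate market gives an upper bound on $A^*$. For a lower bound, we observe that adaptation cannot damp price movements along the level sets of $\alpha$. Call a bundle \emph{riskless} if it is orthogonal to $\Pi-\Pi$. Riskless bundles affect neither prices nor the cones $\cK(w)$, so we may work modulo them and treat $\Pi$ as having nonempty interior.

\begin{lemma}
\label{lem:tangent}
Let $x(a)$, $0<a<a_1$, be a continuously differentiable path with $m(x(a))=a$. Suppose that near each $x(a)$ the function $C$ is twice continuously differentiable, with Hessian $H(a)$ at $x(a)$ nonsingular modulo riskless bundles. Let $\tau\ge0$ be continuous. Suppose that for each $a$ there is an $e$ with $\norm e\le1$, $e^\top H(a)x(a)=0$ and $e^\top H(a)e\ge\tau(a)$. Then $A^*\ge\int_0^{a_1}\tau(a)\,da$.
\end{lemma}

\begin{proof}
Let $\hat C$ be subordinate with $\hat\Lambda<\infty$, and let $w(a)=p(x(a))$. Fix $a$ and drop it from the notation. By the inverse function theorem, $w$ is interior to $\Pi$ and $\nabla\alpha=p^{-1}$ is continuously differentiable near $w$. For $w'$ near $w$, the cone $\cK(w')$ is therefore the ray through $\nabla\alpha(w')\ne0$. Choose $q$ with $\hat p(q)=w$. Then $q=bx$, and $b>0$ because $\hat p(0)=p(0)\ne w$.

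Let $w_\delta=\hat p(q+\delta e)=w+O(\delta)$. We have $q+\delta e=b_\delta\nabla\alpha(w_\delta)$ with $b_\delta=b+O(\delta)$, and so $w_\delta=p((bx+\delta e)/b_\delta)$. Since $e^\top Hx=0$,
\[
e\cdot(w_\delta-w)=\delta\,e^\top He/b+o(\delta).
\]
Hence $\hat\kappa(q)\ge\tau/b$.

The function $g(a)=\hat\alpha(w(a))$ is locally Lipschitz. Since $q$ is a subgradient of $\hat\alpha$ at $w$, and $\alpha(w(a))=a$, its derivative equals $b\,x\cdot w'(a)=b$ wherever it exists. Also $\hat m(q)=g(a)$. Therefore $\hat A\ge\int_0^{a_1}\hat\psi(g)\,g'\,da\ge\int_0^{a_1}\tau\,da$.
\end{proof}

\section{Example: The Quadratic and Spherical Scoring Rules}
\label{sec:example}

We now evaluate our formulas for two classical scoring rules on $N$ outcomes, with $\Pi=\Delta_N$. In both cases $\alpha$ is smooth up to the boundary, with a Hessian that is positive definite along the simplex. Let
\[
k(w)=\max_{\norm e_\infty\le1}\ \max_{v\perp\mathbf 1,\ v\ne0}\ \frac{(e\cdot v)^2}{v^\top\nabla^2\alpha(w)\,v}.
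\]
For $x,y\to q$ and $v=p(x)-p(y)$, the optimality conditions in Equation~\ref{eqn:dual} give
\[
(x-y)\cdot v\ge\bigl(\nabla\alpha(p(x))-\nabla\alpha(p(y))\bigr)\cdot v\ge(1-o(1))\,\norm v_1^2/k(p(q)).
\]
Hence $\kappa(q)\le k(p(q))$. Equality holds at interior prices, where the Hessians of $C$ and $\alpha$ are inverse to each other. So $\psi$ is the lowest concave curve above the points $(\alpha(w),k(w))$, $w\in\Delta_N$.

The quadratic market has $\alpha(w)=\norm w_2^2-1/N$ and corresponds to gradient descent with lazy projections. \citet{CV10} bounded its regret by $N\sqrt T$, and the order $\sqrt{NT}$ follows from \citet{Z03}. Here $B=(N-1)/N$, and $k$ is constant, equal to $N/2$ for even $N$ and $(N-1/N)/2$ for odd $N$. The profile is flat, so no schedule improves asymptotically on constant liquidity. For even $N$ the optimal regret of a schedule is $(1+o(1))\frac12\sqrt{(N-1)T}$.

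Adaptation helps very little. Apply Lemma~\ref{lem:tangent} to a path whose prices run straight from the uniform distribution to a vertex, along which $H=\frac12(I-\mathbf 1\mathbf 1^\top/N)$. A vertex of the polytope $\{e\in[-1,1]^N:\mathbf 1\cdot e=x\cdot e=0\}$ has at least $N-2$ coordinates equal to $\pm1$, so we may take $\tau=(N-2)/2$. Since $(N-1)(N-2)/N\ge N-3$, for $N\ge3$ we get
\begin{equation}
\tfrac12\sqrt{N-3}\ \le\ \sqrt{A^*/2}\ \le\ \tfrac12\sqrt{N-1}.
\label{eqn:quad}
\end{equation}

The spherical market has $\alpha(w)=\norm w_2-N^{-1/2}$ and $B=1-N^{-1/2}$. If $z$ is the component of $v$ orthogonal to $w$, then $v^\top\nabla^2\alpha(w)v=\norm z_2^2/\norm w_2$ and $e\cdot v=(e-(e\cdot w)\mathbf 1)\cdot z$. As $v$ ranges over $\mathbf 1^\perp$, $z$ ranges over $w^\perp$, which contains $e-(e\cdot w)\mathbf 1$. Therefore
\[
k(w)=\norm w_2\max_{\norm e_\infty\le1}\norm{e-(e\cdot w)\mathbf 1}_2^2\le4N\norm w_2 .
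\]
Suppose that $w$ is supported on a set of $n=\lfloor\sqrt N\rfloor$ outcomes. Taking $e=1$ on that set and $e=-1$ elsewhere gives $k(w)\ge4(N-n)\norm w_2$, and such $w$ realize every norm in $[n^{-1/2},1]$. Thus $\psi(a)=4Na+o(N)$ uniformly as $N\to\infty$, so that
\[
B\Lambda\sim4N,\qquad A\sim2N,\qquad Q\sim N .
\]
The spherical and quadratic penalties have the same cones $\cK(w)$. By Lemma~\ref{lem:sub} they have the same $A^*$, and Equation~\ref{eqn:quad} applies.

Letting first $T$ and then $N$ grow, the spherical market therefore has regret $\sqrt{2NT}$ with the best constant liquidity, $\sqrt{NT}$ with the best schedule, and $\frac12\sqrt{NT}$ with the best adaptive rule. Scheduling gains the largest factor possible, $\sqrt2$, and does so without knowledge of the horizon.

Finally, consider $\alpha(w)=(\norm w_2^2-1/N)^2$. Near the origin a bundle $q\perp\mathbf 1$ moves the prices by an amount of order $\norm q^{1/3}$, so $\Lambda=\infty$. The theorem of \citet{CV10} does not apply, and by Theorem~\ref{thm:lower} no schedule has $O(\sqrt T)$ regret. Yet the cones are again those of the quadratic market, so an adaptive rule has regret at most $(1+o(1))\frac12\sqrt{(N-1)T}$.

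\section{Discussion}

Worst-case loss and worst-case stability determine the regret of a market when its liquidity is constant. Once the liquidity can change, the regret depends on the whole profile. Once it can respond to trades, the regret depends only on the level sets of the penalty function. This suggests that a designer who plans to adapt the liquidity should compare scoring rules by the shape of those level sets.

Our results have three limitations. The lower bounds are asymptotic in $T$ for a fixed market. The quantities $A^*$ and $Q^*$ are given by a minimization that we cannot solve in closed form in general. Lastly, the liquidity is chosen deterministically. A learner who draws it at random, as \citet{GPS17} allow, can in effect quote any point in the convex hull of $\cP(q)$. Our arguments do not cover that learner, and we leave its exact regret open.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}
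\label{app:basic}

The function $\kappa$ is upper semicontinuous, so it attains its maximum over the segment at some point $\xi$. The continuous function $\tau\mapsto r\cdot p(x+\tau r)$ has upper Dini derivative at most $\kappa(\xi)\norm r^2$ on $[0,1]$. It therefore grows by at most $\tau\kappa(\xi)\norm r^2$ on $[0,\tau]$, and integrating gives the stated inequality. A convex function satisfying this inequality with the constant $\Lambda$ has a $\Lambda$-Lipschitz gradient and a strongly convex conjugate~\cite[Theorems~5.8 and~5.26]{B17}. The prices are not constant, so $\Lambda>0$.

As an infimum of affine functions, $\psi$ is concave and upper semicontinuous. Each of these functions is nonnegative on $[0,B]$, because $\kappa\ge0$ and $m$ takes every value in $[0,B)$. The constant $\Lambda$ is one of them, and $\kappa\le\psi\circ m$, so $\sup\psi=\Lambda$. A finite, concave, upper semicontinuous function on a closed interval is continuous. Finally, $\psi\circ m=\psi\circ\alpha\circ p$ is a composition of uniformly continuous maps. \qed

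\section{Proof of Lemma~\ref{lem:trips}}
\label{app:trips}

Suppose that $R_T(b^T)\le M\sqrt T$, and write $b_t$ for $b_t^T$. We use random trades freely, since the worst-case regret is at least the expected regret.

\paragraph{The limiting shape.}
Let $\nu_T$ put mass $1/T$ on each of the points $(t/T,\,b_t/\sqrt T)$ in the compact space $[0,1]\times[0,\infty]$. Pass to a subsequence along which $\nu_T$ converges weakly to a measure $\nu$, and let $S$ be the support of $\nu$. The first marginal of $\nu$ is Lebesgue measure, so every section $S_s=\{y:(s,y)\in S\}$ is nonempty. Any open set meeting $S$ contains at least a constant fraction of the rounds when $T$ is large.

Choose a unit vector $e$ for which $f(x)=\sigma(xe)-C(xe)$ is positive at some $x>0$. On $[0,\infty)$ the function $f$ is concave, nonnegative and bounded, so it increases to a limit $f_\infty>0$. Note that $C_b(xe)=x\sigma(e)-bf(x/b)$ and that $x\mapsto e\cdot p(xe)$ is nondecreasing.

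Let $n=\lfloor T^{2/3}\rfloor$ and $0<u<v$. By this monotonicity, buying $n$ lots of $e/2$, starting from the origin and using only rounds with $b_t>v\sqrt T$, costs at most $C_{v\sqrt T}(ne/2)$. Selling them back in rounds with $b_t<u\sqrt T$ brings in at least $C_{u\sqrt T}(ne/2)$. Buying and holding therefore yields regret at least $(vf_\infty-o(1))\sqrt T$. Buying and selling yields at least $((v-u)f_\infty-o(1))\sqrt T$.

The first estimate shows that $S\subset[0,1]\times[0,M/f_\infty]$. Next, suppose that $2j$ distinct sections each meet both $[0,u)$ and $(v,\infty]$. We can then make $j$ of these round trips in succession, so $j\le M/((v-u)f_\infty)$. Letting $u$ and $v$ range over the rationals, we conclude that for all but countably many $s$ the section $S_s$ is a single point $\beta(s)$. Thus $\nu$ is the image of Lebesgue measure under $s\mapsto(s,\beta(s))$. If the schedules are constant, then so is $\beta$.

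Fix such an $s$ and any $\eta>0$. Since $S$ is compact, there is a $\delta>0$ for which the closed set $\{(s',y):|s'-s|\le\delta,\ |y-\beta(s)|\ge\eta\}$ misses $S$. Hence $\beta$ is continuous on its domain, and
\begin{equation}
\text{all but $o(T)$ rounds with $|t/T-s|\le\delta$ satisfy $|b_t/\sqrt T-\beta(s)|<\eta$.}
\label{eqn:local}
\end{equation}

\paragraph{Loops.}
Consider a segment from $z$ to $z+\ell e$, where $e$ is now any unit vector. Let $J=\lceil2\ell\rceil+1$, and suppose that the current position is uniformly distributed over the points $z+je/2$ with $0\le j<J$. A \emph{loop} trades $\pm e/2$, with a fair random sign, and reverses this trade in a later round $t$.

The first trade has expected cost zero. Let $g(j)=e\cdot p((z+je/2)/b_t)$, which is nondecreasing. The expected profit of the loop is
\[
\frac1{4J}\sum_{j=0}^{J-1}\bigl(g(j+1)-g(j-1)\bigr)\ge\frac{g(J-1)-g(0)}{2J}.
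\]
Given a list of rounds, pair them consecutively into loops, starting from the first or the second with equal probability. Every round $t$ but the first then closes a loop with probability $1/2$. It contributes an expected profit of at least
\begin{equation}
\frac{e\cdot\bigl(p((z+\ell e)/b_t)-p(z/b_t)\bigr)}{8\ell+8}\ \ge\ 0 .
\label{eqn:loop}
\end{equation}

\paragraph{The shape is positive.}
Since $C$ is not linear, there is an $x$ with $x\cdot(p(x)-p(-x))>0$. For $\eta>0$, loop on the segment from $-\eta\sqrt Tx$ to $\eta\sqrt Tx$. Reaching it and returning take $O(\eta\sqrt T)$ rounds and cost $O(\eta\sqrt T)$. For large $T$, every round with $b_t<\eta\sqrt T$ contributes at least $c/(\eta\sqrt T)$, where $c>0$ does not depend on $\eta$.

If $\{\beta=0\}$ has measure $\mu$, there are at least $(\mu-o(1))T$ such rounds. Hence $M\ge c\mu/\eta-O(\eta)$ for every $\eta$, which forces $\mu=0$. Let $\Omega$ be the set of $s\in(0,1)$ at which $\beta$ is defined and positive.

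\paragraph{Moving the position.}
Let $u\in\Omega$ and $\delta>0$. We can move in a straight line from $0$ to $\sqrt Tz$, or back, in $O(\sqrt T)$ equal steps. By Equation~\ref{eqn:local}, the steps can all be placed in $(u,u+\delta)$, or all in $(u-\delta,u)$, in rounds where $b_t/\sqrt T$ is as close to $\beta(u)$ as we wish. The total price is a Riemann sum, and $p$ is uniformly continuous on compact sets. The amount paid or received is therefore $\sqrt T\,C_{\beta(u)}(z)+o(\sqrt T)$, uniformly for bounded $z$. Since $\sup_z(\sigma(z)-C_{\beta(u)}(z))=B\beta(u)$, this proves the bound on $Y_T$.

\paragraph{Round trips.}
Fix $x\ne y$ in $\real^d$. Let $\bar m$ be the average of $m$ over the segment joining them, and let
\[
k(\lambda)=\frac{(y-x)\cdot(p(\lambda y)-p(\lambda x))}{\norm{y-x}^2},
\]
which is continuous and nonnegative for $\lambda>0$. Given $u<u'$ in $\Omega$, consider the segment from $\sqrt T\beta(u)x$ to $\sqrt T\beta(u)y$. Move to a random point of its grid during $(u,u+\delta)$, loop during $(u+\delta,u'-\delta)$, and return to the origin during $(u'-\delta,u')$.

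By Equation~\ref{eqn:carry}, the two moves together have expected profit at least $\sqrt T\,\bar m\,(\beta(u)-\beta(u'))-o(\sqrt T)$. By Equation~\ref{eqn:loop}, each looping round but the first contributes at least
\[
(1-o(1))\,\frac{k(\beta(u)\sqrt T/b_t)}{8\beta(u)\sqrt T}.
\]
Apply the weak convergence of $\nu_T$ on the open set $(u+\delta,u'-\delta)\times(0,\infty)$, and then let $\delta\to0$. This gives
\[
\liminf_T\frac{X_T(u,u')}{\sqrt T}\ge\bar m\bigl(\beta(u)-\beta(u')\bigr)+\int_u^{u'}\frac{k(\beta(u)/\beta(v))}{8\beta(u)}\,dv .
\]

Now fix $s<s'$ in $\Omega$, and write
\[
X=\liminf_T\frac{X_T(s,s')}{\sqrt T}\le M,\qquad\theta=\beta(s)-\beta(s'),\qquad\rho=\int_s^{s'}\frac{dv}{8\beta(v)}>0 .
\]
Sum the previous inequality over a partition of $[s,s']$ by points of $\Omega$, and let the mesh tend to zero. The first terms telescope. By Fatou's lemma and the continuity of $\beta$, we obtain $X\ge\theta\bar m+\rho\,k(1)$.

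Some pair $x,y$ has $k(1)>0$, so $\rho$ is finite. Letting $x,y\to q$ gives $X\ge\theta m(q)+\rho\kappa(q)$ for every $q$. Therefore $\Lambda<\infty$, and the line $a\mapsto(X-\theta a)/\rho$ is one of those in the definition of $\psi$. Hence $X\ge\theta a+\rho\psi(a)$ for all $a\in[0,B]$. \qed

\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}

For $\norm r\le1/2$, Equation~\ref{eqn:dp} implies
\begin{align}
V_n(q)&\ge V_{n-\chi}(q+r)-\sigma(r),\label{eqn:move}\\
V_n(q)&\ge\tfrac12\bigl(V_{n-\chi}(q+r)+V_{n-\chi}(q-r)\bigr).\label{eqn:coin}
\end{align}

\paragraph{The limit function.}
Let $U(q)=\liminf_nV_n(\sqrt n\,q)/\sqrt n$. Suppose that $n_i\to\infty$ and $q_i/\sqrt{n_i}\to q$, and fix $y$. Apply Equation~\ref{eqn:move} along $k_i=\lceil n_i^{2/3}\rceil$ equal steps from $q_i$ to $\sqrt{n_i-\chi k_i}\;y$. These steps have norm at most $1/2$ for large $i$, so
\begin{equation}
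\liminf_i\frac{V_{n_i}(q_i)}{\sqrt{n_i}}\ge U(y)-\sigma(y-q).
\label{eqn:lsc}
\end{equation}
In particular $U(y)\le U(q)+\sigma(y-q)$. Hence $\sigma-M\le U\le\sigma+c$, and $U$ is Lipschitz.

Fix a unit vector $e$ and $h\in(0,1)$. Put $\lambda=\sqrt{1+\chi h}$, $n'=\lfloor n/\lambda^2\rfloor$ and $k=|n-n'|$, so that $n'=n-\chi k$ and $k/n'\to h$. Iterating Equation~\ref{eqn:coin} gives
\[
V_n(\sqrt n\,q/\lambda)\ge\E\,V_{n'}(\sqrt n\,q/\lambda+S_ke/2),
\]
where $S_k$ is a sum of $k$ independent fair signs. We may couple these sums so that $S_k/\sqrt k$ converges almost surely and in mean to a standard Gaussian $G$. Divide by $\sqrt{n'}$ and apply Fatou's lemma, which the bound $V_{n'}\ge\sigma-M\sqrt{n'}$ permits. By Equation~\ref{eqn:lsc},
\begin{equation}
\lambda U(q/\lambda)\ge\E\,U\bigl(q+\sqrt h\,Ge/2\bigr).
\label{eqn:super}
\end{equation}

\paragraph{The market.}
Let $F$ be the convex envelope of $U$, and let $c_0=F(0)\le c$. The function $q\mapsto\E F(q+\sqrt h\,Ge/2)$ is a convex minorant of $\lambda U(\cdot/\lambda)$, whose convex envelope is $\lambda F(\cdot/\lambda)$. So $F$ also satisfies Equation~\ref{eqn:super}.

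Since $\sigma-M\le F\le\sigma+c$, the conjugate $F^*$ has domain $\Pi$ and is bounded there. It follows that $\lambda F(q/\lambda)-F(q)=O(h)$ uniformly in $q$. If the two one-sided derivatives of $F$ at $q$ along $e$ were different, then $\E F(q+\sqrt h\,Ge/2)-F(q)$ would be at least a positive constant times $\sqrt h$, contradicting Equation~\ref{eqn:super}. Hence $F$ is differentiable, and $\hat C=F-c_0$ is a convex market with $\hat B\le M+c_0$.

Now write Equation~\ref{eqn:super} for $F$ at the points $q+\tau e$, subtract $F(q+\tau e)$, divide by $h$, and let $h\to0$. The left side converges boundedly to $\chi\,(c_0-\hat m(q+\tau e))/2$. The right side converges to $\frac18\frac{d^2}{d\tau^2}F(q+\tau e)$ in the sense of distributions. Since $\hat m$ is continuous, this shows that $\hat\kappa\le4\chi(c_0-\hat m)$ everywhere, which gives the bound on $\hat\psi$.

\paragraph{Subordination.}
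We claim that if $w\in\Pi$ and $x$ minimizes $U(x)-w\cdot x$, then $x\in\cK(w)$. Suppose not. Since the graph of $\cK$ is closed, there is a $\delta>0$ such that $\norm{w'-w}_*\ge\delta$ whenever $w'\in\cP(y)$ and $\norm{y-x}\le\delta$. For each such $w'$ there is a trade $r$ with $(w-w')\cdot r\ge\delta/2$. By Equation~\ref{eqn:dp}, for every index $j\ge1$ and every position $q$ within $\delta\sqrt n$ of $\sqrt n\,x$, some trade $r$ therefore satisfies
\[
V_j(q)\ge V_{j-\chi}(q+r)-w\cdot r+\delta/4 .
\]
Start at $j=n$ and $q=\sqrt n\,x$, and iterate this $\lfloor\delta\sqrt n\rfloor$ times. The position stays in the required ball and ends at some $q_n$. Pass to a subsequence that attains $U(x)$ and along which $q_n/\sqrt n$ converges to some $y$. Equation~\ref{eqn:lsc} gives $U(x)\ge U(y)-w\cdot(y-x)+\delta^2/4$. This contradicts the choice of $x$ and proves the claim.

The function $U$ is affine along riskless bundles, because $U(y)\le U(q)+\sigma(y-q)$ for all $q$ and $y$. We may therefore work modulo these bundles and assume that $\Pi$ has nonempty interior. Let $w$ be an interior point at which $F^*=U^*$ is differentiable. The function $U(x)-w\cdot x\ge\sigma(x)-w\cdot x-M$ is coercive, so it has a minimizer. This minimizer is a subgradient of $U^*$ at $w$, and hence $\nabla F^*(w)\in\cK(w)$ by the claim.

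At an arbitrary $w\in\Pi$, the subdifferential $\partial F^*(w)$ is the closed convex hull of the limits of such gradients at points tending to $w$, plus the normal cone of $\Pi$ at $w$~\cite[Theorem~25.6]{R70}. The limits lie in $\cK(w)$ because the graph of $\cK$ is closed. The normal cone lies in $\cK(w)$ by definition. As $\cK(w)$ is a closed convex cone, it contains $\partial F^*(w)$.

Every $q$ belongs to $\partial F^*(\hat p(q))$, so Lemma~\ref{lem:sub} shows that $\hat C$ is subordinate to $C$. \qed

\end{document}
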